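# Sufficiency for Projective Random Graphs: Degrees and the Weisfeiler–Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model for graphs is projective if its laws on different numbers of vertices agree under subsampling. We ask which projective models have a likelihood that a graph neural network can compute. We first show, with no regularity assumption, that a projective likelihood determined by the joint degree matrix is already determined by the degrees. We then show that the whole Weisfeiler–Leman hierarchy collapses in the same way for mixtures of stochastic block models and for compact continuous latent-position models, provided that edge probabilities lie strictly between zero and one. In these classes, a network of any fixed order can compute the exact likelihood, or the exact Bayes link predictor, only for mixtures of β-models.

## I. Introduction

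Random graph models are often fitted to a sampled subnetwork and then applied to a larger one. This is coherent when the model is *projective*, so that deleting a vertex from a sample of size $n+1$ gives a sample of size $n$ from the same model [1], [2]. Latent-variable models have this property by construction, but their likelihoods are high-dimensional integrals.

Energy-based models specify the likelihood directly, up to a constant, and usually fail to be projective. Their energies may now be graph neural networks (GNNs) [4], which are much richer than finite lists of subgraph counts. It is natural to hope that this flexibility makes the two requirements compatible.

We study the problem in a form that does not depend on the architecture. Let $P=(P_n)$ be an exchangeable projective family, and write $x\equiv_k x'$ when two graphs cannot be distinguished by counting logic with $k$ variables. The output of a GNN of bounded order is constant on the classes of some $\equiv_k$ [5]–[7]. The question is therefore which families $P$ have the $\equiv_k$-class as a sufficient statistic.

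**Related work.** Shalizi and Rinaldo [1] characterized projective exponential families and asked how far the exponential form could be replaced by sufficiency alone. Jaeger and Schulte [2] identified projective fragments of relational languages, and Malhotra and Serafini [3] characterized projective two-variable Markov logic networks. These results do not cover neural energies whose depth and parameters change with $n$.

Our proof uses the parity graphs of Cai, Fürer and Immerman [8], together with reflection positivity as used in graph limit theory [19]. Atserias, Kolaitis and Wu [15] studied the relation between counting logic and homomorphism counts into fixed graphs. The rank-one condition that we obtain also appears in the complexity dichotomy of Bulatov and Grohe [16]. A likelihood differs from a homomorphism count because every non-edge contributes a factor. These factors couple all vertices, and removing their effect is the main difficulty.

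**Sufficiency.** The closest results concern degrees. Lauritzen [10], [11] showed that exchangeable binary matrices summarized by their row and column sums are mixtures of random Rasch models. Lauritzen, Rinaldo and Sadeghi [12] studied exchangeable graphs summarized by their degree distribution, with mixtures of β-models [13] as the basic examples. Sadeghi and Rinaldo [14] introduced exponential families for the finer joint degree statistic. To our knowledge, the projective families have not been characterized for that statistic or for any level of the Weisfeiler–Leman hierarchy.

**Main contributions.** Theorem 1 settles the joint degree case for all exchangeable projective families. Its restriction to ordinary degrees is the symmetric form of Lauritzen's theorem; the new part is that joint degrees add no further families.

Theorem 2 treats every $k$. It covers arbitrary mixtures of finite block models and compact families of continuous kernels, with edge probabilities in $(0,1)$. In both classes, sufficiency of the $\equiv_k$-class forces a mixture of β-models. The proof splits a graph into a core and a context, and uses projectivity to condition on everything that the context reveals about the core. We do not settle the question for all measurable kernels.

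Section II fixes notation. Section III proves the two characterizations, and Section IV applies them to neural likelihoods and link prediction. Section V discusses the remaining cases.

## II. Preliminaries

### A. Basic Terminology

Graphs are finite and simple, and $x_{uv}\in\{0,1\}$ is the edge indicator of a graph $x$. The *joint degree matrix* records, for each $i,j$, the number of edges whose ends have degrees $i$ and $j$. Together with the number of vertices, it determines the degree distribution.

A *switch* replaces edges $uv,u'v'$ by previously absent edges $uv',u'v$, where the four vertices are distinct. Any two graphs with the same degree sequence are connected by switches [20].

### B. Weisfeiler–Leman Equivalence

The bijective $k$-pebble game is played on two graphs of equal order, possibly with vertex colours. In each round, Spoiler lifts one of $k$ pairs of pebbles, Duplicator chooses a bijection $f$, and Spoiler places the pair on some $(v,f(v))$. Duplicator wins if the pebbled pairs always define a partial isomorphism, and we then write $x\equiv_k x'$.

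For $k\ge2$, this is equivalence in $k$-variable counting logic and under the $(k-1)$-dimensional Weisfeiler–Leman algorithm [8], [9]. A function is *$k$-invariant* if it is constant on $\equiv_k$-classes. Message-passing networks with constant input features are 2-invariant [5], [6]. The standard higher-order networks are $k$-invariant for a $k$ that depends only on their order [7].

### C. Projective Families and β-Models

A *projective family* is a sequence of permutation-invariant laws $P_n$ on graphs with vertex set $[n]$, such that $P_n$ is the marginal of $P_{n+1}$. We omit the subscript when it is clear, and call $P$ $k$-invariant if every $P_n$ is.

By the Aldous–Hoover theorem [17], every projective family has a representation

$$
P_n(x)=\int p_x(\theta,\xi)\,\omega(d\theta,d\xi),\qquad \omega=\Pi(d\theta)\,\mu_\theta^{\otimes n}(d\xi),
$$

$$
p_x(\theta,\xi)=\prod_{u<v}W_\theta(\xi_u,\xi_v)^{x_{uv}}\bigl(1-W_\theta(\xi_u,\xi_v)\bigr)^{1-x_{uv}}.
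$$

Here $\Pi$ is a prior, $\mu_\theta$ is a law on a space of latent labels, and $W_\theta$ is a symmetric measurable kernel with values in $[0,1]$. All spaces are standard Borel. We often suppress $\theta$.

When $0<W<1$, put $O=W/(1-W)$, $\psi=\log O$, and

$$
J(a,c;b,d)=\psi(a,b)+\psi(c,d)-\psi(a,d)-\psi(c,b).
$$

We call $W$ a *β-kernel* if $\psi(a,b)=\beta(a)+\beta(b)$ almost everywhere for some function $\beta$. This is equivalent to $J=0$ almost everywhere: fix typical $c,d$ and symmetrize in $a,b$. For a β-kernel, $p_x$ depends on $x$ only through its degree sequence.

**Definition 1 (Regular family).** A projective family is *regular* if it has a representation of one of the following types.

- **Block type.** Each $\theta$ has finitely many labels, and $0<W_\theta<1$. The prior on the number of labels, their masses and the kernel is arbitrary.
- **Continuous type.** The parameter space $\Theta$ and the label space $\mathcal X$ are compact metric spaces. The map $(\theta,a,b)\mapsto W_\theta(a,b)\in(0,1)$ is continuous. The map $\theta\mapsto\mu_\theta$ is weakly continuous, and every $\mu_\theta$ has support $\mathcal X$.

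In the block case, we discard labels of mass zero and merge labels with identical rows. In the continuous case, we replace $\Theta$ by the support of $\Pi$. Neither operation changes $P$.

The first type includes Bayesian block models with Dirichlet and beta priors. The second includes degree-corrected, mixed-membership, dot-product and latent-distance kernels on compact label spaces, when their values lie in $(0,1)$.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $p_x,\ \omega$ | Likelihood given the latent variables, and their law |
| $O,\ \psi,\ J$ | Odds, log-odds, and the alternating sum of log-odds |
| $X_{g,N},\ \Lambda_N$ | Parity graphs and their signed test |
| $x*z,\ \tau$ | A core joined to a context, and the signature of the core |

## III. Characterization of Projective Families

### A. Degrees and Joint Degrees

For an arbitrary kernel, let $U_{ac}(b)=W(a,b)(1-W(c,b))$ and

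$$
D(a,c;b,d)=U_{ac}(b)U_{ca}(d)-U_{ac}(d)U_{ca}(b).
$$

Thus $D$ is the difference between the conditional probabilities of the two sides of a switch. If $0<W<1$, then $D=0$ exactly when $J=0$.

**Theorem 1.** *For any projective family, the following statements are equivalent:*

*(i) every $P_n$ depends only on the degree distribution;*

*(ii) every $P_n$ depends only on the joint degree matrix;*

*(iii) for $\Pi$-almost every $\theta$, we have $D_\theta=0$ almost everywhere.*

*Proof.* Condition (iii) makes $P_n$ invariant under switches. With exchangeability, this gives (i), which implies (ii).

Assume (ii). Take four disjoint ordered pairs of vertices $A=(1,2)$, $A'$, $B$ and $B'$. Let $I(A,B)$ be $1$ if the edges between $A$ and $B$ form the parallel matching, $-1$ if they form the crossed matching, and $0$ otherwise. Put

$$
Y=I(A,B)\,I(A',B)\,I(A,B')\,I(A',B').
$$

Fix a pattern $\pi$ of edges between $A$ and $A'$. Suppose that it gives one vertex of $A$ exactly $\kappa\ge0$ more neighbours than the other. Add $\kappa$ vertices. Let $E_\pi$ be the event that $\pi$ occurs and that each added vertex is adjacent, within $A$, to exactly the vertex with fewer neighbours in $A'$.

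On $E_\pi\cap\{Y\ne0\}$, vertices $1$ and $2$ have equal degrees. Switching the matching between $A$ and $B$ therefore preserves the joint degree matrix. It also preserves $E_\pi$ and reverses the sign of $Y$. Hence $\mathbb E[Y1_{E_\pi}]=0$ under $P_{8+\kappa}$.

Write $\mathbf a=(a,c)$, $\mathbf a'$ and $\mathbf b$ for pairs of labels. Conditional independence of the edges gives

$$
0=\mathbb E\left[w_\pi(\mathbf a,\mathbf a')\,r_\pi(\mathbf a)^{\kappa}
\left(\int D(\mathbf a;\mathbf b)D(\mathbf a';\mathbf b)\,\mu^{\otimes2}(d\mathbf b)\right)^2\right],
$$

where $w_\pi$ is the conditional probability of $\pi$, and $r_\pi$ is either $\int U_{ac}\,d\mu$ or $\int U_{ca}\,d\mu$.

The integrand is non-negative and $\sum_\pi w_\pi=1$. The inner integral therefore vanishes almost surely where both $\int U_{ac}\,d\mu$ and $\int U_{ca}\,d\mu$ are positive. If either is zero, then $D(\mathbf a;\cdot)=0$ almost everywhere, so the inner integral vanishes there too. For almost every $\theta$, the integral operator with kernel $D$ thus satisfies $DD^*=0$. Hence $D=0$. ∎

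This proof balances two degrees and leaves most edges unspecified. Colour refinement would detect those unspecified edges, so finer statistics require a different argument.

### B. A Non-Negative Test on Parity Graphs

Fix $k$ and let $m=k+2$. For a vertex $w$ of the cube $\{0,1\}^m$, let $e_i(w)$ be the incident edge in direction $i$.

**Definition 2 (Parity graph, after [8]).** For $g:\{0,1\}^m\to\{0,1\}$ and $N\ge0$, the bipartite graph $X_{g,N}$ is defined as follows.

- Its left side has two vertices $e^0,e^1$ for every cube edge $e$, and $N$ *apex* vertices.
- Its right side has a vertex $(w,\varepsilon)$ for every cube vertex $w$ and every $\varepsilon\in\{0,1\}^m$ with $|\varepsilon|\equiv g(w)\pmod2$.
- The vertex $(w,\varepsilon)$ is adjacent to every apex and to $e_i(w)^{\varepsilon_i}$ for $i=1,\dots,m$.

Here $|\cdot|$ denotes the sum of the entries. The following lemma is standard, and Supplementary Material S.1 proves the form that we need.

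**Lemma 1.** *Fix $N$ and colour the two sides differently. Then all the graphs $X_{g,N}$ are $\equiv_k$-equivalent, and those with the same parity of $|g|$ are isomorphic. If $g=0$ and $g'$ is the indicator of a cube vertex $w_1\neq\mathbf0$, Duplicator can win while fixing every vertex $(\mathbf0,\varepsilon)$ and all its neighbours.*

Let $O$ be a positive continuous symmetric kernel on a compact metric space, and let $\rho_1,\rho_2$ be probability measures on that space. Write $\hom(X)$ for the expectation of $\prod_{uv\in E(X)}O(a_u,a_v)$ with independent labels, drawn from $\rho_1$ on the left and $\rho_2$ on the right. Define

$$
\Lambda_N(O,\rho_1,\rho_2)=\sum_g(-1)^{|g|}\hom(X_{g,N}).
$$

**Proposition 1.** *We have $\Lambda_N\ge0$. If $\Lambda_N=0$ for every $N$, then $J(a,c;b,d)=0$ for all $a,c\in\operatorname{supp}\rho_1$ and $b,d\in\operatorname{supp}\rho_2$.*

*Proof.* Let $\mathcal Y=(\operatorname{supp}\rho_1)^2$, with measure $\rho_1^{\otimes2}$. For a continuous function $T$ on $\mathcal Y^m$, put

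$$
\mathcal N_m(T)=\int\prod_{w\in\{0,1\}^m}T\bigl(y_{e_1(w)},\dots,y_{e_m(w)}\bigr),
$$

with one integration variable for each cube edge.

Fix the variables in direction $m$. The two halves of the cube then give the same integral $H$, so $\mathcal N_m(T)=\int H^2\ge0$. If this is zero, then $H$ vanishes everywhere by continuity. Setting all its arguments equal to $y$ gives $\mathcal N_{m-1}(T(\cdot,y))=0$ for every $y\in\mathcal Y$. By induction, with $\mathcal N_0(T)=T$, it follows that $\mathcal N_m(T)=0$ only if $T=0$.

For apex labels $\zeta_1,\dots,\zeta_N$ and $r\in\{0,1\}$, define

$$
Z_r(y_1,\dots,y_m)=\prod_{|\varepsilon|\equiv r}\int\prod_{i=1}^mO(y_i^{\varepsilon_i},b)\prod_{j=1}^NO(\zeta_j,b)\,\rho_2(db),
$$

where $y_i=(y_i^0,y_i^1)$. Expanding the product over cube vertices gives

$$
\Lambda_N=\int\mathcal N_m(Z_0-Z_1)\,\rho_1^{\otimes N}(d\zeta)\ge0.
$$

Suppose that every $\Lambda_N$ vanishes. By continuity, $Z_0=Z_1$ for all arguments and apex labels in $\operatorname{supp}\rho_1$. Choose every pair $y_l$ to be $(a,c)$, and use $i$ apex labels equal to $a$ and $j$ equal to $c$. With $f(i,j)=\int O(a,b)^iO(c,b)^j\rho_2(db)$, we obtain

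$$
\prod_{|\varepsilon|\text{ even}}f(i+m-|\varepsilon|,\,j+|\varepsilon|)
=\prod_{|\varepsilon|\text{ odd}}f(i+m-|\varepsilon|,\,j+|\varepsilon|)\tag{1}
$$

for all integers $i,j\ge0$.

Write each side of (1) as an integral over independent variables $b_\varepsilon$. It is then the $(i,j)$-th moment of the pair $\bigl(\prod_\varepsilon O(a,b_\varepsilon),\prod_\varepsilon O(c,b_\varepsilon)\bigr)$ under a finite measure that does not depend on $i,j$. The two image measures have compact support in $(0,\infty)^2$ and equal moments, so they coincide. Consequently, (1) also holds for negative integers.

Take $i=-j-m$ and set

$$
h(j)=\log\int\bigl(O(c,b)/O(a,b)\bigr)^j\rho_2(db).
$$

Equation (1) says that the $m$-th finite difference of $h$ vanishes on $\mathbb Z$. Thus $h$ is a polynomial on $\mathbb Z$. It grows at most linearly, so it is affine. The identity $h(0)+h(2)=2h(1)$ says that $O(c,\cdot)/O(a,\cdot)$ has variance zero under $\rho_2$. This ratio is therefore constant on $\operatorname{supp}\rho_2$, which is the claim. ∎

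Proposition 1 concerns independent labels and has no factors for non-edges. In a likelihood, those factors may concentrate the labels near one point, where the test is uninformative. The next subsection provides a way to counteract them.

### C. Decomposition into a Core and a Context

**Definition 3 (Core, context and signature).** A *core* is a graph $x$ on a vertex set $V=V_1\sqcup V_2$. A *context* is a possibly empty graph $z$ whose vertices have types $\sigma(v)\in\{0,1\}^2$. The graph $x*z$ is their disjoint union, together with all edges from $v$ to $V_r$ whenever $\sigma_r(v)=1$.

Given $\theta$ and core labels $\xi$, put

$$
\nu_\sigma(da)=\mu_\theta(da)\prod_{r=1}^2\prod_{u\in V_r}W_\theta(\xi_u,a)^{\sigma_r}\bigl(1-W_\theta(\xi_u,a)\bigr)^{1-\sigma_r},
$$

$$
\tau_z(\theta,\xi)=\int\prod_{vv'\in E(z)}W_\theta(a_v,a_{v'})\prod_v\nu_{\sigma(v)}(da_v).
$$

The sequence $\tau=(\tau_z)_z\in[0,1]^{\mathbb N}$ is the *signature*.

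If $x\equiv_kx'$ with $V_1,V_2$ as colours, then $x*z\equiv_kx'*z$, because Duplicator can use the identity on $z$. The following lemma therefore applies to such cores whenever $P$ is $k$-invariant.

**Lemma 2.** *Suppose that $P(x*z)=P(x'*z)$ for every context $z$. Then*

$$
\int p_x\,h\,d\omega=\int p_{x'}\,h\,d\omega
$$

*for every bounded Borel function $h$ that is constant on the fibres of $\tau$.*

*Proof.* Summing over all contexts $z'$ obtained by adding edges to $z$ gives

$$
\int p_x\tau_z\,d\omega=\sum_{z'\supseteq z}P(x*z').
$$

Moreover, $\tau_z\tau_{z'}=\tau_{z\sqcup z'}$. The images of $p_x\omega$ and $p_{x'}\omega$ under $\tau$ thus have the same moments, and they coincide by the Stone–Weierstrass theorem. By Lusin's separation theorem, $h$ is a Borel function of $\tau$. ∎

We next determine what the signature reveals. Define

$$
\Phi(\theta,\xi)=-\frac12\sum_{u<v}\log\Bigl[W_\theta(\xi_u,\xi_v)\bigl(1-W_\theta(\xi_u,\xi_v)\bigr)\Bigr],
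$$

so that

$$
p_xe^{\Phi}=\exp\sum_{u<v}\Bigl(x_{uv}-\frac12\Bigr)\psi_\theta(\xi_u,\xi_v).\tag{2}
$$

**Lemma 3.** *(a) In the block case, $\tau$ determines $W$ and the two vectors $\sum_{u\in V_r}\psi(\xi_u,\cdot)$, up to a common permutation of the labels.*

*(b) In the continuous case, the oscillation of $\Phi$ on a fibre of $\tau$ is $o(n^2)$, uniformly over the fibres, as $n=|V|\to\infty$.*

*Proof.* (a) Sample infinitely many independent pairs $(a,\sigma)$ with probabilities proportional to $\nu_\sigma(a)$, and sample edges using $W$. By inclusion–exclusion, $\tau$ determines the law of the resulting graph with its types. It also determines the normalizing constant.

The limiting density of common neighbours of two vertices is the inner product of their rows of $W$, under a measure of full support. The rows are distinct and every label occurs infinitely often. Two vertices therefore have the same label exactly when these inner products agree against all other vertices. Thus the graph determines the partition into labels. The law of large numbers then recovers $W$ and all the $\nu_\sigma$. The required vectors are $\log(\nu_{10}/\nu_{00})$ and $\log(\nu_{01}/\nu_{00})$.

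(b) Put $S=-\log(1-W)$ and $F(a)=\sum_uS(\xi_u,a)$, so that $\nu:=\nu_{00}=e^{-F}\mu$. Let $B_\epsilon(a)$ be the closed ball for the pseudometric

$$
d(a,b)=\max_v|S(a,v)-S(b,v)|.
$$

For each $r>0$, the function $(\theta,a)\mapsto\int(r-\operatorname{dist}(a,b))_+\,\mu_\theta(db)$ is positive and continuous on a compact space. Metric balls of a fixed radius therefore have uniformly positive mass. By uniform continuity of $S$, there is $c_\epsilon>0$ with $\mu_\theta(B_\epsilon(a))\ge c_\epsilon$ for all $\theta,a$. Hence

$$
c_\epsilon e^{-F(a)-n\epsilon}\le\nu(B_\epsilon(a))\le e^{-F(a)+n\epsilon}.\tag{3}
$$

Let $(\theta',\xi')$ have the same signature, and mark the associated objects with primes. Then $\nu$ and $\nu'$ have equal total mass, and $(W,\nu)$ and $(W',\nu')$ have equal homomorphism densities for all simple graphs. The uniqueness theorem for graphons [18], [19, Ch. 13] gives a coupling $\gamma$ of $\nu$ and $\nu'$ such that $W(a,b)=W'(a',b')$ for $\gamma\otimes\gamma$-almost all $((a,a'),(b,b'))$.

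By continuity, this equality holds for any two points of $Z=\operatorname{supp}\gamma$. Both projections of $Z$ are onto $\mathcal X$, by compactness and full support. It follows that $d(a,b)=d'(a',b')$ for such points, and hence that $\nu(B_\epsilon(a))=\nu'(B'_\epsilon(a'))$. By (3),

$$
|F(a)-F'(a')|\le\eta:=2n\epsilon+\log(1/c_\epsilon)\qquad\text{for }(a,a')\in Z.
$$

Choose partners $(\xi_u,a'_u)\in Z$ and $(a_v,\xi'_v)\in Z$. Then

$$
\sum_uF'(a'_u)=\sum_{u,v}S'(\xi'_v,a'_u)=\sum_{u,v}S(a_v,\xi_u)=\sum_vF(a_v).
$$

The first sum is within $n\eta$ of $\sum_{u,v}S(\xi_u,\xi_v)$, and the last is within $n\eta$ of $\sum_{u,v}S'(\xi'_u,\xi'_v)$. Since $\epsilon$ is arbitrary, these double sums differ by $o(n^2)$ uniformly. Their diagonal terms are bounded by a constant times $n$.

The same argument applies to $S=-\log W$ and $\nu_{11}$. Averaging the two conclusions proves (b). ∎

### D. Collapse of the Hierarchy

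**Theorem 2.** *For a regular projective family, the following statements are equivalent:*

*(i) $P$ is $k$-invariant for some $k$;*

*(ii) every $P_n$ depends only on the degree distribution;*

*(iii) $W_\theta$ is a β-kernel for $\Pi$-almost every $\theta$.*

*Proof.* Condition (iii) implies (ii), which implies (i) with $k=2$. Assume that (i) holds and (iii) fails.

For each type, we construct a sequence of random triples $(O,\rho_1,\rho_2)$ in a fixed compact space, such that $\mathbb E\Lambda_N\to0$ for every $N$. Each $\Lambda_N$ is continuous and non-negative. In any subsequential limit in distribution, all the $\Lambda_N$ therefore vanish almost surely. Proposition 1 then gives

$$
J=0\quad\text{on }(\operatorname{supp}\rho_1)^2\times(\operatorname{supp}\rho_2)^2\quad\text{almost surely}.\tag{4}
$$

Each construction will contradict (4).

**Block type.** Consider the convex hull of the rows $\psi(a,\cdot)$. Call two labels *consecutive* if their rows are distinct, lie on a common edge of this polytope, and have no row strictly between them. Differences of consecutive rows span all differences of rows.

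The quantity $J(a,c;b,d)$ is linear in $\psi(a,\cdot)-\psi(c,\cdot)$ and, by symmetry, in $\psi(b,\cdot)-\psi(d,\cdot)$. If $J$ is not identically zero, it is therefore non-zero on two consecutive pairs.

Choose $q$ and $\eta>0$ such that the following conditions hold with positive prior probability: there are $q$ labels, $\eta\le W\le1-\eta$, and $|J(a,c;b,d)|\ge\eta$ for some consecutive pairs $(a,c)$ and $(b,d)$.

Take $|V_1|=|V_2|=s$, with $s$ even. Let $E_s$ be the event that these conditions hold for a quadruple with two further properties:

- the average row over $V_1$ is the midpoint of rows $a,c$;
- the average row over $V_2$ is the midpoint of rows $b,d$.

This event has positive $\omega$-measure. By Lemma 3(a), it is a union of fibres of $\tau$.

Let $Q_s$ be the probability measure proportional to $1_{E_s}p_\varnothing\,\omega$, where $\varnothing$ is the edgeless core. Let $\rho_r$ be the empirical distribution of the labels in $V_r$. For large $s$, place the left side of $X_{g,N}$ in $V_1$ and its right side in $V_2$, and leave the remaining vertices isolated. Lemmas 1 and 2 show that

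$$
\mathbb E_{Q_s}\prod_{uv\in E(X_{g,N})}O(\xi_u,\xi_v)
$$

does not depend on $g$.

Under $Q_s$, the labels are exchangeable within each $V_r$. Comparing sampling with and without replacement shows that this expectation differs from $\mathbb E_{Q_s}\hom(X_{g,N})$ by $o(1)$. Thus $\mathbb E_{Q_s}\Lambda_N\to0$. The triples lie in a fixed compact space, so (4) holds in the limit.

On $E_s$, all rows occurring in $V_1$ lie on the polytope edge through rows $a,c$, since their average does. Write such a row as the midpoint plus $t_1\bigl(\psi(a,\cdot)-\psi(c,\cdot)\bigr)$. Under $\rho_1$, the coordinate $t_1$ has mean zero and satisfies $|t_1|\ge1/2$. Define $t_2$ in the same way for $V_2$. Bilinearity gives

$$
\int J^2\,d\rho_1^{\otimes2}\,d\rho_2^{\otimes2}
=4\operatorname{Var}(t_1)\operatorname{Var}(t_2)\,J(a,c;b,d)^2\ge\frac{\eta^2}{4}.
$$

This inequality passes to the limit and contradicts (4).

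**Continuous type.** Let $J^*$ be the maximum of $J_\theta$ over $\Theta\times\mathcal X^4$. Since $J$ is not identically zero and is antisymmetric in its first two arguments, $J^*>0$.

*Step 1: a core that forces $J=J^*$.* Choose graphs $R_s$ on $[s]$ such that

$$
\max_{A,B\subseteq[s]}\left|\sum_{l\in A,\ l'\in B}\Bigl((R_s)_{ll'}-\frac12\Bigr)\right|=o(s^2).
$$

Uniform random graphs have this property with probability tending to one, by Hoeffding's inequality and a union bound. Partitioning $\mathcal X$ into finitely many sets of small diameter then gives

$$
\sum_{l,l'}\Bigl((R_s)_{ll'}-\frac12\Bigr)\psi_\theta(a_l,b_{l'})=o(s^2),\tag{5}
$$

uniformly in $\theta$ and in the labels $a_l,b_{l'}$.

Fix $M$ and set $V=[M]\times[4]\times[s]$. Let $V_1$ consist of the vertices with middle coordinate $1$ or $2$, and let $V_2$ consist of the others. Call $\{(i,\alpha)\}\times[s]$ the *block* $(i,\alpha)$. Define a core $G$ by the following rules.

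- For each $i$, join blocks $(i,1),(i,3)$ completely, and likewise blocks $(i,2),(i,4)$.
- For each $i$, put no edges between blocks $(i,1),(i,4)$ or between blocks $(i,2),(i,3)$.
- In every other case, join $(i,\alpha,l)$ and $(j,\alpha',l')$ exactly when $ll'$ is an edge of $R_s$.

Let $\Gamma$ be the group generated by permutations of $[M]$ and by the simultaneous exchange $1\leftrightarrow2$, $3\leftrightarrow4$ at a single index $i$. It preserves $G$, $V_1$ and $V_2$.

Let $\Phi^*$ be the maximum of $\Phi$ on the fibre of $\tau$. Since $\Phi$ and $\tau$ are continuous on a compact space, $\Phi^*$ is bounded and upper semicontinuous. Let $Q_{M,s}$ be the probability measure proportional to $p_Ge^{\Phi^*}\omega$. This measure is $\Gamma$-invariant.

Write $\lambda_{i\alpha}$ for the empirical distribution of the labels in block $(i,\alpha)$, and put

$$
H=\sum_{i=1}^M\int J_\theta\,d(\lambda_{i1}\otimes\lambda_{i2}\otimes\lambda_{i3}\otimes\lambda_{i4})\le MJ^*.
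$$

By (2), (5) and Lemma 3(b),

$$
p_Ge^{\Phi^*}=\exp\bigl(s^2H/2+o(s^2)\bigr)
$$

uniformly as $s\to\infty$.

For each $\epsilon>0$, we have $\omega(H\ge MJ^*-\epsilon)\ge e^{-Cs}$ for some $C=C(\epsilon,M)$. Indeed, it suffices to restrict $\theta$ and each of the $4Ms$ labels to fixed neighbourhoods of the corresponding coordinates of a maximizer. Consequently,

$$
Q_{M,s}(H\le MJ^*-2\epsilon)\le\exp\bigl(-\epsilon s^2/2+o(s^2)\bigr)\longrightarrow0.\tag{6}
$$

*Step 2: inserting the parity graphs.* Consider any $N$ for which $X_{g,N}$ has at most $M$ vertices. Identify its two sides with disjoint subsets of $[M]$, using the same subsets for all $g$.

Fix $l\in[s]$. For every edge $ij$ of $X_{g,N}$, with $i$ on the left, add to $G$ the edge between $(i,1,l)$ and $(j,3,l)$. These edges were absent because $R_s$ has no loops.

The resulting cores are $\equiv_k$-equivalent for all $g$. Duplicator applies the bijections from Lemma 1, extended by the identity on unused indices, to the first coordinate and fixes the other two. By Lemma 2,

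$$
\mathbb E_{Q_{M,s}}\prod_{ij\in E(X_{g,N})}O(\xi_{i,1,l},\xi_{j,3,l})\tag{7}
$$

does not depend on $g$.

Let $\lambda$ be the empirical distribution, over $l\in[s]$, of the vectors $(\xi_{i,\alpha,l})_{i,\alpha}\in\mathcal X^{4M}$. Its marginals are the $\lambda_{i\alpha}$. Take a subsequential limit in distribution of $(\theta,\lambda)$ as $s\to\infty$, and then draw $(a_{i\alpha})$ from $\lambda$. The resulting random object has three properties.

(a) Its law is $\Gamma$-invariant.

(b) The expectation of $\prod_{ij\in E(X_{g,N})}O_\theta(a_{i1},a_{j3})$ does not depend on $g$.

(c) Almost surely, $J_\theta(a_{i1},a_{i2};a_{i3},a_{i4})=J^*$ for every $i$.

Property (a) is inherited from $Q_{M,s}$, and (b) follows by averaging (7) over $l$. For (c), equation (6) gives $H=MJ^*$ in the limit. The continuous non-negative function $J^*-J_\theta$ therefore vanishes on $\prod_\alpha\operatorname{supp}\lambda_{i\alpha}$ for each $i$. This product contains the sampled quadruple almost surely.

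*Step 3: applying the test.* Put

$$
\rho=\frac1M\sum_{i=1}^M\delta_{(a_{i1},a_{i2},a_{i3},a_{i4})}.
$$

Let $\rho_1$ be the average of its first two marginals, and $\rho_2$ the average of its last two.

Then $\hom(X_{g,N})$ is an average over assignments of pairs $(i,\alpha)$ to vertices, with $\alpha\in\{1,2\}$ on the left and $\alpha\in\{3,4\}$ on the right. By (a), every assignment with distinct indices $i$ contributes the expectation in (b). The other assignments form a vanishing fraction as $M\to\infty$, and their contributions are bounded. Thus $\mathbb E\Lambda_N\to0$ for every $N$.

A subsequential limit of $(\theta,\rho)$ therefore satisfies (4). By (c), it also satisfies $\int J_\theta\,d\rho=J^*>0$. This is impossible, since $\rho$ is supported on $(\operatorname{supp}\rho_1)^2\times(\operatorname{supp}\rho_2)^2$. ∎

Theorem 2 reduces a question about graphs of every size to one identity for the kernel. The next example illustrates this identity and shows why the values $0$ and $1$ are excluded.

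**Example 1.** Consider a model with two blocks of positive mass. If $0<W<1$, it is $k$-invariant for some $k$ exactly when

$$
\psi(1,1)+\psi(2,2)=2\psi(1,2).
$$

In particular, a planted partition model with unequal within-block and between-block probabilities in $(0,1)$ is never $k$-invariant.

Now set $W=1$ within blocks and $W=0$ between them. Every sample is a disjoint union of cliques, and such graphs are determined up to isomorphism by their $\equiv_3$-classes. This family is 3-invariant, although it violates condition (iii) of Theorem 1.

## IV. Neural Likelihoods and Link Prediction

We apply the characterization first to energies of whole graphs and then to predictions of single edges.

### A. Energy-Based Models

**Corollary 1.** *Fix $k$, and let $f_n$ be any real-valued $k$-invariant function on graphs with $n$ vertices. If the laws $P_n(x)\propto e^{f_n(x)}$ form a regular projective family, then each $f_n$ depends only on the degree distribution.*

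*Proof.* The family is $k$-invariant, so Theorem 2 applies. ∎

No relation between the different $f_n$ is assumed. Their depth, width, weights and normalizing constants may change arbitrarily with $n$.

### B. Bayes Link Prediction

For a non-edge $uv$ of $x$, let $r(x;u,v)=P(x+uv)/P(x)$. These are the conditional odds of that edge given all other pairs. We call $r$ $k$-invariant if it is $k$-invariant as a function of $x$ with $u$ and $v$ given unique colours. The predictor is thus allowed to mark its target pair.

**Corollary 2.** *For a regular projective family, $r$ is $k$-invariant for some $k$ if and only if almost every $W_\theta$ is a β-kernel.*

*Proof.* For a mixture of β-models, $r$ depends only on the degree distribution and the degrees of $u$ and $v$. It is therefore 2-invariant.

Conversely, suppose that $r$ is $k$-invariant. The proof of Theorem 2 used invariance of $P$ only to obtain

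$$
P\bigl(G[X_{g,N}]*z\bigr)=P\bigl(G[X_{g',N}]*z\bigr),\tag{8}
$$

where $G[X]$ is one of the two kinds of core with $X$ inserted. Both insertions carry side-preserving isomorphisms to isomorphisms, and winning strategies to winning strategies. By Lemma 1, it suffices to prove (8) when $g=0$ and $g'$ is the indicator of some $w_1\ne\mathbf0$.

In both graphs, delete the inserted edges at the vertices $(\mathbf0,\varepsilon)$, one at a time and in the same order. Duplicator's strategy fixes both ends of all these edges. It remains winning after each deletion, even when the ends of that edge are marked. Each deletion therefore changes the two probabilities by the same positive factor.

At the end, the vertices $(\mathbf0,\varepsilon)$ are isolated within the parity graphs. Flipping the pairs $e^0,e^1$ along a cube path from $w_1$ to $\mathbf0$ now gives an isomorphism, namely the map $\varphi_F$ of S.1 extended by the identity on those isolated vertices. The final probabilities are equal, which proves (8). ∎

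## V. Conclusion and Discussion

We characterized the projective families whose likelihood is determined by joint degrees, and the regular families whose likelihood is determined by any fixed level of the Weisfeiler–Leman hierarchy. In both cases, the degree distribution is already sufficient. For regular families, the same conclusion follows from invariance of the Bayes link predictor.

There are two limitations. First, Theorem 2 does not cover every mixture of measurable kernels with $0<W<1$. Continuity and uniform mass bounds enter the proof of Lemma 3(b), and we do not know whether they can be removed. Second, the results concern exact computation on all graphs. They give no lower bound on the average error of a network on typical samples, and obtaining such bounds remains open.

## References

[1] C. R. Shalizi and A. Rinaldo, "Consistency under sampling of exponential random graph models," *Ann. Statist.*, vol. 41, pp. 508–535, 2013.

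[2] M. Jaeger and O. Schulte, "Inference, learning, and population size: Projectivity for SRL models," arXiv:1807.00564, 2018.

[3] S. Malhotra and L. Serafini, "On projectivity in Markov logic networks," in *ECML PKDD*, 2022.

[4] P. Jung, G. Marra, and O. Kuželka, "Parallel noising in neural Markov logic networks," arXiv:2607.19126, 2026.

[5] K. Xu, W. Hu, J. Leskovec, and S. Jegelka, "How powerful are graph neural networks?" in *ICLR*, 2019.

[6] C. Morris et al., "Weisfeiler and Leman go neural: Higher-order graph neural networks," in *AAAI*, 2019.

[7] F. Geerts and J. L. Reutter, "Expressiveness and approximation properties of graph neural networks," in *ICLR*, 2022.

[8] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.

[9] L. Hella, "Logical hierarchies in PTIME," *Inform. and Comput.*, vol. 129, 1996.

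[10] S. L. Lauritzen, "Rasch models with exchangeable rows and columns," in *Bayesian Statistics 7*, 2003.

[11] S. L. Lauritzen, "Exchangeable Rasch matrices," *Rend. Mat. Appl.*, vol. 28, 2008.

[12] S. Lauritzen, A. Rinaldo, and K. Sadeghi, "Random networks, graphical models and exchangeability," *J. R. Stat. Soc. Ser. B*, vol. 80, 2018.

[13] S. Chatterjee, P. Diaconis, and A. Sly, "Random graphs with a given degree sequence," *Ann. Appl. Probab.*, vol. 21, 2011.

[14] K. Sadeghi and A. Rinaldo, "Statistical models for degree distributions of networks," preprint, 2014.

[15] A. Atserias, P. G. Kolaitis, and W.-L. Wu, "On the expressive power of homomorphism counts," in *LICS*, 2021.

[16] A. Bulatov and M. Grohe, "The complexity of partition functions," *Theoret. Comput. Sci.*, vol. 348, 2005.

[17] P. Diaconis and S. Janson, "Graph limits and exchangeable random graphs," *Rend. Mat. Appl.*, vol. 28, 2008.

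[18] C. Borgs, J. Chayes, and L. Lovász, "Moments of two-variable functions and the uniqueness of graph limits," *Geom. Funct. Anal.*, vol. 19, 2010.

[19] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[20] D. R. Fulkerson, A. J. Hoffman, and M. H. McAndrew, "Some properties of graphs with multiple edges," *Canad. J. Math.*, vol. 17, 1965.

---

## Supplementary Material

### S.1 Proof of Lemma 1

The argument follows [8]. Say that $e^0,e^1$ lie *over* the cube edge $e$, and that $(w,\varepsilon)$ lies over the cube vertex $w$.

For a set $F$ of cube edges, let $\varphi_F$ fix the apexes, exchange $e^0,e^1$ exactly when $e\in F$, and flip the $i$-th coordinate of $\varepsilon$ in $(w,\varepsilon)$ exactly when $e_i(w)\in F$. Call $w$ *defective* if

$$
\deg_F(w)\not\equiv g(w)+g'(w)\pmod2.
$$

Once the vertices over defective cube vertices are removed, $\varphi_F$ is an isomorphism from $X_{g,N}$ to $X_{g',N}$.

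Changing $F$ along a path changes the status of its two ends and of no other vertex. If $|g|$ and $|g'|$ have equal parity, all defects can therefore be removed, and the graphs are isomorphic. It remains to consider $g=0$ and $g'$ the indicator of $w_1\ne\mathbf0$.

Starting from $F=\varnothing$, Duplicator maintains three conditions:

- no edge of $F$ meets $\mathbf0$;
- there is exactly one defective vertex $w^*\ne\mathbf0$, and no pebble lies over it;
- all pebbled pairs agree with $\varphi_F$.

After Spoiler lifts a pair, delete from the cube the vertex $\mathbf0$ and the at most $k-1$ vertices or edges that lie under pebbles. The cube is $m$-connected and $m=k+2$. The remainder is therefore connected, contains $w^*$, and has at least two vertices.

For each vertex or edge $c$ of the original cube, choose a possibly trivial path in the remainder from $w^*$ to a vertex other than $c$. Let $F_c$ be obtained by changing $F$ along this path. Duplicator plays the bijection that fixes the apexes and acts as $\varphi_{F_c}$ on the vertices over $c$.

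If Spoiler places the pebble over $c$, then $F_c$ satisfies the three conditions. If Spoiler chooses an apex, then $F$ still satisfies them. The pebbled pairs thus always define a partial isomorphism. Since no edge at $\mathbf0$ is ever flipped, every vertex $(\mathbf0,\varepsilon)$ and all its neighbours remain fixed. ∎
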